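# Universality of Zero-Inflated Logistic Regression with Shared Design: Worst-Case Results on Existence of Estimates, Identified Sets, and Sign Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated logistic regression models a success probability as a product of two logistic functions. For ordinary logistic regression, a linear program decides whether the maximum likelihood estimate exists, and a comparable characterization has been sought for the zero-inflated model. We determine the complexity of this question when the two components share their covariates and the number of covariates is part of the input. Our main theorem shows that it is polynomial-time equivalent to deciding whether an arbitrary polynomial optimization problem has an optimal solution. This holds already for sparse binary covariates without separation. Unless NP = coNP, neither existence nor non-existence has an efficiently verifiable characterization. We also show that every nonempty real algebraic set is homeomorphic to an identified set, modulo exchange of the components, on a suitable binary design. Every rate $n^{-\alpha}$ with rational $\alpha\in(0,1/2]$ is the optimal order of confidence-interval length at some identified parameter value. Finally, unless NP = RP, there are designs on which deciding existence and recovering the sign of an effect remain intractable for data drawn from a correctly specified, identified model.

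## 1 Introduction

Suppose that an event is recorded only if it both occurs and is detected. A logistic regression for each stage gives a success probability that is the product of two logistic functions. This is the zero-inflated logistic regression model (Hall, 2000; Diop et al., 2011), called the double logistic model in positive-unlabeled learning. Often the same covariates enter both stages. For this shared design, Furmańczyk et al. (2023) and Tomo et al. (2026a,b) proved identifiability up to exchange of the two coefficient vectors, under conditions that require continuous covariates.

Tomo et al. (2026a) left open a complete characterization of the datasets for which the maximum likelihood estimate (MLE) exists. For ordinary logistic regression, the estimate exists exactly when the data are not separated (Silvapulle, 1981; Albert and Anderson, 1984), and linear programming checks this condition (Konis, 2007). They also left open the asymptotic theory modulo exchange, and their identifiability theorem does not cover purely binary designs.

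We show that these questions meet a common obstruction: with binary covariates, the likelihood can carry out arbitrary arithmetic. This has three consequences. First, deciding whether the MLE exists is exactly as hard as deciding whether a general polynomial program has an optimal solution. Second, identified sets on binary designs can have the topology of any nonempty real algebraic set, and the Kullback–Leibler divergence can reproduce any polynomial singularity. Third, the computational difficulty persists on suitable designs when the responses are sampled from the model.

Simulating arithmetic by small configurations is the method of the universality theorem of Mnëv (1988) and Shor (1991). It has been applied to tensor rank (Shitov, 2016) and to neural networks whose architecture is part of the input (Abrahamsen et al., 2021; Hankala et al., 2023). For a fixed number of units, Blum and Rivest (1992) proved NP-hardness of separation by two half-spaces, and Šíma (2002) proved NP-hardness of least-squares training of one sigmoid. These results concern feasibility or optimal values. For the existence of an optimizer, the closest work is Ahmadi and Zhang (2020), who proved NP-hardness for polynomial programs. Here the objective is a prescribed likelihood and no constraints are available. Equations can only be enforced approximately, so the proof requires error bounds that hold on the whole noncompact parameter space.

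Section 2 fixes notation and reviews earlier conditions. Section 3 treats existence, Section 4 treats identified sets and rates, and Section 5 treats sampled data. Sections 6 and 7 give limitations and conclusions. All proofs are in Appendix A.

## 2 Shared-Design Model

### 2.1 Model Definition

Let $x=(1,x_1,\dots,x_{d-1})^\top$, $\theta=(\beta,\gamma)\in\mathbb R^{2d}$, and $F(t)=1/(1+e^{-t})$. The model is
$$\mathbb P(y=1\mid x)=\pi_\theta(x):=F(\beta^\top x)F(\gamma^\top x).$$
We write $L(\theta)$ for the log-likelihood of $n$ observations. It is invariant under the *exchange* $(\beta,\gamma)\mapsto(\gamma,\beta)$. An MLE is a maximizer of $L$ on $\mathbb R^{2d}$.

For binary covariates, a *cell* is the set $A$ of non-intercept covariates that equal one. Put
$$g_j=(u_j,v_j):=(e^{-\beta_j},e^{-\gamma_j}),\qquad Q(u,v):=(1+u)(1+v).$$
With pairs multiplied coordinatewise, the reciprocal success probability in cell $A$ is
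$$Q_A(\theta)=Q\Big(g_0\prod_{j\in A}g_j\Big).$$

A *table* is a finite list of cells $A$ with integer *targets* $q_A>1$. Its *residual* is
$$\varepsilon(\theta):=\max_A|Q_A(\theta)-q_A|,$$
and $\theta$ *fits exactly* if $\varepsilon(\theta)=0$. We *realize* a table as a dataset by placing $M$ observations, of which $M/q_A$ are successes, in each listed cell. Here $M$ is a common multiple of the targets.

Every table below contains the *frame*, which consists of the 16 cells on covariates $1,\dots,4$ with targets
$$q(x)=(1+2^{x_1+x_2})(1+2^{x_3+x_4}).$$
By Lemma A.1, its only exact fit up to exchange is
$$g_0=(1,1),\qquad g_1=g_2=(2,1),\qquad g_3=g_4=(1,2).\tag{1}$$

### 2.2 Prior Work on Existence

Tomo et al. (2026a,b) introduced *double separation* and proved that it prevents existence. It requires a nontrivial pair of separating directions, and both directions must be orthogonal to every covariate vector at which both responses occur. Theorem 4.2 of Tomo et al. (2026b) proves existence when some value of $L$ strictly exceeds the supremum of its limits along rays in $\beta$ or in $\gamma$.

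A small example shows that the locations of the successes and failures cannot settle the question. Add to the frame a fifth covariate, the cell $\{5\}$ with target $4$, and the cell $\{1,5\}$ with target $c$. Given (1), an exact fit requires
$$g_5=\Big(\frac{c-4}{8-c},\;7-c\Big).$$
For $c=6$ the MLE exists. For $c=7$ the saturated likelihood is approached as $\gamma_5\to\infty$ and is never attained. The two datasets have the same 18 cells, with both responses in each.

## 3 Existence of the Maximum Likelihood Estimate

The example leaves room for a criterion that also uses the counts. We compare two decision problems.

**Definition 3.1.** In *MLE-Existence*, the input is a dataset with rational covariates, and the question is whether the shared-design MLE exists. In *Attainment*, the input is a list $f,P_1,\dots,P_r$ of integer polynomials of degree at most two, and the question is whether $f$ has a minimizer on $\{P_1\ge0,\dots,P_r\ge0\}$.

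Infeasible and unbounded programs are negative instances. The degree bound loses no generality, since intermediate products can be named by new variables.

**Theorem 3.1.** *MLE-Existence and Attainment are equivalent under polynomial-time many-one reductions. The reduction from Attainment produces datasets with the following properties.*

1. *The covariates are binary, each observation has at most four nonzero non-intercept covariates, and $n=O(d)$.*
2. *All but one observation lie in cells containing both responses, and the covariate vectors of these cells span $\mathbb R^d$.*
3. *If the MLE exists, then $\limsup_{\|\theta\|\to\infty}L(\theta)<\max L$.*

The proof is in Appendix A.3. By property 2, these datasets are not doubly separated, and their ordinary logistic MLE exists. By property 3, the sufficient condition of Tomo et al. (2026b) holds on them exactly when the MLE exists. Checking that condition is therefore also at least as hard as Attainment.

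Let $\exists\mathbb R$ be the class of problems reducible to the solvability of real polynomial systems, and let $\forall\mathbb R$ be the class of their complements. These classes contain NP and coNP, respectively (see Schaefer and Štefankovič, 2017).

**Corollary 3.2.** *MLE-Existence is both $\exists\mathbb R$-hard and $\forall\mathbb R$-hard. Unless NP = coNP, neither existence nor non-existence can be characterized by certificates of polynomial size that are verifiable in polynomial time.*

In ordinary logistic regression, a separating direction is such a certificate. The corollary rules out every complete criterion of this kind for the zero-inflated model, including criteria that use the counts.

## 4 Identified Sets and Convergence Rates

For a distribution of $(x,y)$ with success probability $\pi^*(x)$, let
$$\mathcal K(\theta):=\mathbb E_x\,\mathrm{KL}\{\pi^*(x)\,\|\,\pi_\theta(x)\},$$
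where KL is the divergence between Bernoulli distributions. The *identified set* is $\{\theta:\mathcal K(\theta)=0\}$.

**Theorem 4.1.** *Let $P_1,\dots,P_r\in\mathbb Z[z_1,\dots,z_m]$ have a nonempty common zero set $Z$ in $(0,\infty)^m$. One can construct in polynomial time a correctly specified distribution with binary covariates and success probabilities in $[1/25,1/4]$ such that the following hold in global analytic coordinates $(z,\xi)\in(0,\infty)^m\times\mathbb R^{2d-m}$ on the parameter space.*

1. *The identified set is the disjoint union of $Z\times\{0\}$ and its image under exchange. Modulo exchange, it is homeomorphic to $Z$. It is also the set of MLEs of a dataset with $n=O(d)$.*
2. *Near each point of $Z\times\{0\}$,*
$$\mathcal K(\theta)\asymp\|\xi\|^2+\sum_{k=1}^rP_k(z)^2.$$

The proof is in Appendix A.4. The substitution $t_i=z_i-1/z_i$ transfers any real algebraic set to the positive orthant. In particular, every closed smooth manifold occurs, because it is diffeomorphic to a real algebraic set (Tognoli, 1973). In ordinary logistic regression, by contrast, identified sets are affine subspaces.

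Part 2 concerns the local form of $\mathcal K$, which governs asymptotics in singular models (Watanabe, 2009). We state one consequence for the exchange-invariant quantity $\psi_j:=\beta_j+\gamma_j$.

**Corollary 4.2.** *For every rational $\alpha\in(0,1/2]$, there are a binary covariate distribution, a parameter $\theta^*$ identified up to exchange, an index $j$, and a constant $c>0$ with the following properties. Every confidence interval for $\psi_j$ with coverage at least $0.95$ at all $\theta$ has length at least $cn^{-\alpha}$ with probability at least $1/2$ under $\theta^*$, for large $n$. Some such interval has length $O_P(n^{-\alpha})$ under $\theta^*$. For $\alpha=2^{-k}$, one can take $d=O(k)$.*

## 5 Data Generated from the Model

The datasets in Theorem 3.1 have exactly prescribed proportions. We next show that sampling noise does not remove the difficulty.

Call a binary design with true parameter $\theta^*$ *regular* if $\theta^*$ is identified up to exchange, the Fisher information at $\theta^*$ is nonsingular, and $\|\theta^*\|_\infty\le C$. Here $C$ is a sufficiently large absolute constant.

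**Theorem 5.1.** *Assume NP ≠ RP.*

1. *No randomized polynomial-time algorithm decides MLE-Existence correctly with probability at least $0.9$ on every regular fixed design with responses drawn from the model.*
2. *There is a family of regular random designs, each with designated covariates $j$ satisfying $\beta_j^*=\pm\log2$ and $\gamma_j^*=0$, for which the following hold. The signs of all designated $\psi_j$ can be recovered from $O(d\log d)$ observations with probability tending to one as $d\to\infty$. However, no algorithm that draws observations and runs in time polynomial in $d$ recovers the sign of a given designated $\psi_j$ with probability at least $2/3$ throughout the family.*

*The two conclusions of part 2 also hold for a family of continuous covariate distributions whose supports have nonempty interior.*

The proof is in Appendix A.5. The last statement places the difficulty under the support condition (C1) of Tomo et al. (2026a). Their sign flip is caused by fitting the wrong model. In Theorem 5.1 the model is correct and the data determine the sign, but no efficient procedure finds it reliably.

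## 6 Discussion

The constructions have two ingredients. Multiplication is available because the linear predictors add. Addition comes from a failure of identifiability. If a group of covariates affects only one component, the reciprocal probability $(1+v)(1+uw)$ is affine in its multiplicative effect $w$. Free values of $u$ and $v$ absorb affine changes of $w$, so the data constrain only affine relations among the effects. Lemma A.3 shows that 18 cells force this situation, with an error bound that is uniform over the parameter space.

The results have several limitations. They are worst-case statements about constructed designs with a growing number of covariates, and they do not say how often existence fails in applications. For a fixed number of binary covariates, quantifier elimination decides existence in time polynomial in $n$. We do not prove hardness of existence for covariates in general position. The addition block also uses the logistic form, so other links would need a different argument.

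A coercive penalty restores existence. It does not avoid part 2 of Theorem 5.1, which applies to every polynomial-time procedure, including penalized optimization and posterior sampling. Guarantees for efficient estimation therefore need assumptions on the design beyond those that give identifiability.

## 7 Concluding Remarks

With a shared design and an unrestricted number of covariates, existence of the zero-inflated logistic MLE is computationally equivalent to attainment in polynomial optimization. On suitable binary designs, identified sets and their singularities are as general as those of real polynomial systems. Both phenomena occur with two components and main effects alone.

## Appendix A. Proofs

In Appendices A.1–A.3, $O(\cdot)$ hides absolute constants, and $K$ is a sufficiently large absolute constant. Statements about approximate fits assume $\varepsilon=\varepsilon(\theta)\le\varepsilon_0$, where $\varepsilon_0>0$ is a sufficiently small absolute constant. For positive numbers, or coordinatewise for pairs, $a\approx b$ means $|\log(a/b)|=O(\varepsilon)$.

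### A.1 Three Blocks of Cells

**Lemma A.1 (Frame).** *The values (1) fit the frame exactly. Conversely, after an exchange if necessary, any $\theta$ with residual $\varepsilon$ satisfies (1) with $\approx$ in place of equality.*

*Proof.* The first claim is immediate. For the second, take a sequence of parameters whose residuals tend to zero. The arrays $e^{-\beta^\top x}$ and $e^{-\gamma^\top x}$ on the 16 cells are bounded. Let $U,V\ge0$ be subsequential limits, so that $(1+U)(1+V)=q$ entrywise.

View these arrays as $4\times4$ matrices, with rows indexed by $(x_1,x_2)$ and columns by $(x_3,x_4)$. Both $U$ and $V$ have rank at most one, so write $U=U_1U_2^\top$ and $V=V_1V_2^\top$. Then $q=W_1W_2^\top$, where $W_k$ has columns $\mathbf 1$, $U_k$, $V_k$, and the entrywise product $U_kV_k$. Since $q$ has rank one, Sylvester's inequality gives $\operatorname{rank}W_1+\operatorname{rank}W_2\le5$. By the symmetry between the two pairs of covariates, assume $\operatorname{rank}W_1\le2$.

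The four points $(U_1,V_1,U_1V_1)$ in $\mathbb R^3$ are then collinear. At least three are distinct, because $q$ has three distinct rows. On a line with direction $(a,b,c)$, the function $y_1y_2-y_3$ is a polynomial of degree at most two with quadratic coefficient $ab$. Three zeros force $ab=0$. After an exchange, $V_1$ is therefore constant and $U_1$ is not.

Now $V$ depends only on the column, so $1+U=q/(1+V)$ has rank one. Since $U_1$ is not constant, $U_2$ must be constant. Hence, for some $c>0$,
$$1+U=c(1+2^{x_1+x_2}),\qquad 1+V=c^{-1}(1+2^{x_3+x_4}).$$
The identity $U_{00}U_{11}=U_{10}U_{01}$ in $(x_1,x_2)$ survives the limit. It gives $(2c-1)(5c-1)=(3c-1)^2$, so $c=1$. Thus a small residual places the frame coefficients near (1), up to exchange.

It remains to show that the Jacobian at (1) is injective. Put $k=x_1+x_2$ and $l=x_3+x_4$. A kernel vector corresponds to affine functions $\ell_1,\ell_2$ with
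$$(1+2^{-l})\ell_1+(1+2^{-k})\ell_2=0\quad\text{on }\{0,1\}^4.$$
Let $\Delta_i$ denote the difference in $x_i$. Applying $\Delta_1\Delta_2\Delta_3$ gives $\Delta_3\ell_2=0$, and likewise $\Delta_4\ell_2=0$ and $\Delta_1\ell_1=\Delta_2\ell_1=0$. The two summands now depend on disjoint variables, so each is constant. The values $1/2,2/3,4/5$ of $(1+2^{-k})^{-1}$ are not in arithmetic progression. Hence $\ell_2=0$, and then $\ell_1=0$. ∎

From now on we make the exchange specified by Lemma A.1.

Let $A$ be a set of at most three covariates with $1\notin A$. Its *product block* consists of the cell $A$ with target $4$ and the cell $A\cup\{1\}$ with target $6$.

**Lemma A.2 (Product block).** *If (1) holds and $\prod_{j\in A}g_j=(1,1)$, the block is fitted exactly. Conversely, residual $\varepsilon$ implies $\prod_{j\in A}g_j\approx(1,1)$.*

*Proof.* The first claim follows by substitution. For the second, $(u,v)=g_0\prod_{j\in A}g_j$ is bounded and satisfies
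$$(1+u)(1+v)=4+O(\varepsilon),\qquad(1+2u)(1+v)=6+O(\varepsilon).$$
Therefore $1+v=2+O(\varepsilon)$ and $u(1+v)=2+O(\varepsilon)$. ∎

Let $(B_i,C_i)$, $i=1,\dots,6$, be the points
$$(1,10),\ (2,10),\ (3,10),\ (1,11),\ (2,11),\ (1,12).$$
Polynomials of degree at most two interpolate arbitrary values on this triangular grid. The *sum block* for two covariates $j,j'$ has six new covariates $r_i$ and the 18 cells
$$\{r_i,j\},\quad\{r_i\},\quad\{r_i,j'\},\qquad\text{with targets}\quad C_i-B_i,\quad C_i,\quad C_i+B_i.$$
Define
$$G_i(t):=\Big(\frac{B_i}{tC_i-B_i},\ C_i-1-\frac{B_i}{t}\Big).$$
On $[0.4,1.1]$, both coordinates are positive and have Lipschitz logarithms.

**Lemma A.3 (Sum block).** *If $g_0=(1,1)$, $g_j=(1-t,1)$ and $g_{j'}=(1+t,1)$ with $1/2\le t<1$, then $g_{r_i}=G_i(t)$ fits the block exactly. Conversely, residual $\varepsilon$ implies $u_j+u_{j'}\approx2$. If also $u_{j'}\ge3u_j$, then $v_j\approx v_{j'}\approx1$ and $g_{r_i}\approx G_i(u_{j'}-1)$.*

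*Proof.* The first claim follows by substitution. For the converse, let
$$\bar u=\max(1,u_j,u_{j'}),\qquad\bar v=\max(1,v_j,v_{j'}),\qquad(U_i,V_i)=g_0g_{r_i}(\bar u,\bar v).$$
Each of $U_i$ and $V_i$ is an argument of $Q$ in some cell of the block, so both are bounded. Let $W$ be the $6\times4$ matrix with rows $(1,U_i,V_i,U_iV_i)$. Let $c_{-1},c_0,c_1\in[0,1]^4$ be the values of
$$(1,\ u/\bar u,\ v/\bar v,\ uv/(\bar u\bar v))^\top$$
at $(u,v)=g_j$, $(1,1)$, and $g_{j'}$. Then $Wc_k=C+kB+O(\varepsilon)$ for $k=-1,0,1$.

We claim that the smallest singular value of $W$ is bounded below by an absolute constant. Otherwise a limit with $\varepsilon\to0$ gives $\operatorname{rank}W\le3$ and $Wc_k=C+kB$. The six points $(U_i,V_i,U_iV_i)$ then lie in an affine plane. On that plane, $y_1y_2-y_3$ is a nonzero polynomial of degree at most two that vanishes at all six points. Such polynomials form a six-dimensional space, so they cannot interpolate arbitrary values at these points. But $(B_i,C_i)$ is an affine function of the $i$th point, and interpolation is possible at the points $(B_i,C_i)$. This contradiction proves the claim.

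It follows that $c_{-1}-2c_0+c_1=O(\varepsilon)$. The second and third coordinates first give $\bar u,\bar v\le3$. We then obtain
$$u_j+u_{j'}=2+O(\varepsilon),\quad v_j+v_{j'}=2+O(\varepsilon),\quad u_jv_j+u_{j'}v_{j'}=2+O(\varepsilon).$$
Consequently $(u_{j'}-u_j)(v_{j'}-v_j)=O(\varepsilon)$. If $u_{j'}\ge3u_j$, the first factor is at least $1-O(\varepsilon)$, so $v_j\approx v_{j'}\approx1$.

In this case put $t=u_{j'}-1\in[0.4,1.1]$. The pair $(u,v)=g_0g_{r_i}$ satisfies $(1+u)(1+v)=C_i+O(\varepsilon)$ and $tu(1+v)=B_i+O(\varepsilon)$. Solving gives $g_{r_i}\approx G_i(t)$. ∎

### A.2 Simulation of Arithmetic

A *program* has inputs $z_1,\dots,z_m>0$ and the constant $2$. Each instruction computes $a+b$, $ab$, or $1/a$ from earlier values. We always include the instructions $z_i+2$, even if their results are not used. The *depth* $h$ is the largest number of instructions in a chain of dependence. By binary expansion and repeated squaring, nonzero polynomials with nonnegative integer coefficients have programs of polynomial length.

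**Proposition A.4.** *A program of length $\ell$ and depth $h$ can be converted in polynomial time into a table with $O(\ell)$ covariates and $O(d)$ cells. Each cell contains at most four covariates, and all targets lie in $\{4,\dots,25\}$. Each input and computed value is represented by a covariate, and there is an analytic map $z\mapsto\theta[z]$ with the following properties.*

1. *The parameter $\theta[z]$ satisfies (1) and fits exactly. A covariate representing the value $c(z)$ has $g=(c(z),1)$.*
2. *Suppose that $\theta$ has residual $\varepsilon\le\varepsilon_0$. After the exchange of Lemma A.1, let $z_i$ be the $u$-coordinate of the $i$th input covariate. Then $\|\theta-\theta[z]\|_\infty\le K^h\varepsilon$.*
3. *For such $\theta$ and each instruction, the $u$-coordinate of the result is $\approx$ the operation applied to the $u$-coordinates of the operands.*

*Proof.* Start with the frame, and let covariate 2 represent the constant $2$. We use the same letter for a value and its covariate.

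*Reciprocals and products.* For $1/a$, add a covariate $j$ and the product block for $\{a,j\}$. Two reciprocals give a fresh copy of a covariate. For $ab$, take a copy $b'$ of $b$, add a covariate $j$ and the product block for $\{a,b',j\}$, and take the reciprocal of $j$. By Lemma A.2, these operations hold in both coordinates up to $\approx$.

*Sums.* Given covariates $a,b,c$, we impose the relation $a\oplus b=c$ by computing $j=2a/c$ and $j'=2b/c$ with products and reciprocals, and adding the sum block for $j,j'$. Lemma A.3 gives three facts.

- If $u_a+u_b=u_c$, $u_b\ge4u_a$, and the three $v$-coordinates equal one, the new cells can be fitted exactly, with $t=(u_b-u_a)/u_c\in[3/5,1)$.
- Residual $\varepsilon$ always implies $u_a+u_b\approx u_c$.
- If also $u_b\ge3.5u_a$, then $v_a\approx v_b\approx v_c$, and the covariates $r_i$ are determined up to $\approx$.

For the instruction $c=a+b$, introduce covariates $c,s,s'$, compute $e=4c$, and impose
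$$b\oplus e=s,\qquad a\oplus s=s',\qquad c\oplus e=s'.$$
The intended values are $c=a+b$, $s=b+4c$, and $s'=5c$. In each relation the second summand is at least four times the first, so an exact fit exists for all $a,b>0$. This defines $\theta[z]$ and proves part 1.

Conversely, residual $\varepsilon$ gives $u_a+u_b+4u_c\approx u_{s'}\approx5u_c$, and hence $u_c\approx u_a+u_b$. This proves part 3. All three ratios are then at least $3.5$, so the $v$-coordinates of $a,b,c,e,s,s'$ agree up to $\approx$. Applied to the instruction $z_i+2$, this shows that each input has $v\approx1$.

Each instruction introduces a bounded number of covariates. Their intended coefficients are uniformly Lipschitz functions of $(\log a,\log b)$. Indeed, up to sign they are zero, logarithms of monomials in $2,a,b,a+b,b+4(a+b)$, or coordinates of $\log G_i(t)$. The bounds above therefore show that the coefficient errors introduced by an instruction are $O(\varepsilon+E)$, where $E$ bounds the errors of its operands. Induction on the depth proves part 2. ∎

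To *impose the equation* $H(z)=1$ on a computed value, we add the product block for its single covariate. Then $\theta[z]$ fits exactly when $H(z)=1$, and residual $\varepsilon\le\varepsilon_0$ implies
$$|\log H(z)|\le2K^h\varepsilon.\tag{2}$$
For an integer polynomial $P$, let $P^+$ be one plus its positive terms, and put $P^-=P^+-P$. We impose $P=0$ through $H=P^+/P^-$.

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

We first describe two cells that turn an inequality into the existence of a maximizer.

**Lemma A.5 (Test cells).** *Let $|a-1|$, $|b-2|$, $|q-4|$ and $|q'-4|$ be at most $0.01$. Consider two cells of equal size with success proportions $1/q,1/q'$ and probabilities $1/Q(u,v),1/Q(au,bv)$. Their likelihood has a maximizer in $(0,\infty)^2$ if and only if*
$$q'>1+a(q-1).$$
*The maximizer is then unique, fits exactly, and has a nonsingular Jacobian.*

*Proof.* For $v\le4$, the ratios of the partial derivatives of $\log Q(au,bv)$ to those of $\log Q(u,v)$ satisfy
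$$\frac{a(1+u)}{1+au}\le1.01,\qquad\frac{b(1+v)}{1+bv}>1.1.$$
Thus the Jacobian is nonsingular there. Along the curve $Q(u,v)=q$, the value $Q(au,bv)$ increases strictly with $v$, from $1+a(q-1)$ to $1+b(q-1)>q'$. An exact fit therefore exists precisely under the stated inequality, and it is unique.

As $(u,v)\to(q-1,0)$, the sum of the two KL divergences has a limit below $10^{-4}$. By Pinsker's inequality, any maximizer has $Q(u,v)<5$, and hence $v<4$. Stationarity and the nonsingular Jacobian then force an exact fit. ∎

We also use the following consequence of the quantifier-elimination bounds of Basu et al. (1996, Theorem 1.3.1) and Cauchy's bound on polynomial roots.

> **(QE)** Fix bounds on the degree and on the number of quantifier alternations. There is a polynomial $p$ with the following property. If a prenex formula of length $\ell$ over the reals, with integer coefficients and one free variable, holds for all sufficiently small $t>0$, then it holds whenever $0<t\le2^{-2^{p(\ell)}}$.

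The number $2^{-2^s}$ is obtained from $1/2$ by $s$ squarings, either in a program or in an existential formula. Hence (QE) can be applied a fixed number of times in succession at polynomial cost. This way of replacing infinitesimals is standard (Bürgisser and Cucker, 2009).

*Proof of Theorem 3.1.* We first reduce MLE-Existence to Attainment. Rescale the coefficients so that all covariates are integers. The likelihood is then a rational function of the positive variables $u_j,v_j$, and repeated squaring describes its graph by polynomially many quadratic equations. Positivity of $u$ is expressed by $ut=1$ and $t=s^2$. Minimizing the negative likelihood is an equivalent instance of Attainment.

We now give the converse reduction.

**Step 1: normal form.** Given an instance of Attainment, replace $P_k\ge0$ by $P_k=s_k^2$, and write every real variable as a difference of two positive variables. Add positive variables $y,z_1$ with
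$$y^2-1=yf,\qquad z_1(1+y)=y.$$
Then $z_1\in(0,1)$ is a strictly increasing function of $f$. Let $P_0$ be the sum of the squares of all these equations, and let $z_2$ be a new positive variable. Put
$$P=P_0\cdot(z_1-1-z_2),\qquad Z=\{z\in(0,\infty)^m:P(z)=0\}.$$
On the added branch, $z_1$ ranges over $(1,\infty)$. Thus $Z$ is nonempty, and $z_1$ has a minimizer on $Z$ exactly when the original instance is positive. Let $H=P^+/P^-$.

**Step 2: choice of constants.** Let $N(z)=\sum_i(z_i+1/z_i)$, which has compact sublevel sets in the positive orthant. We choose $\mu,\lambda,\delta,\kappa$ in this order, so that the following hold.

- **(a)** In the positive case, some minimizer of $z_1$ on $Z$ has $\mu N\le1/4$.
- **(b)** The regularized objective $\phi=z_1+\lambda N$ has minimum $\phi^*\le3$ on $Z$. In the negative case, all its minimizers on $Z$ have $\mu N\ge4$.
- **(c)** If $|H(z)-1|\le\delta$ and $\phi(z)\le\phi^*+\delta$, then $\mu N(z)\le1/2$ in the positive case and $\mu N(z)\ge2$ in the negative case.
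- **(d)** If $|H(z)-1|\le\kappa$, then $\phi(z)\ge\phi^*-\delta^2$.

Each requirement holds for all sufficiently small values of the constant being chosen. This is clear for (a). For (b), the set $Z$ contains a point with $z_1=2$. Moreover, minimizers of $\phi$ with bounded $N$ along a sequence $\lambda\to0$ would accumulate at a minimizer of $z_1$. In the positive case, comparison with the point in (a) shows that every minimizer of $\phi$ has $\mu N\le1/4$. Requirements (c) and (d) then follow from compactness of the sublevel sets of $\phi$.

After reciprocals are named by new variables, these requirements are formulas of bounded degree with boundedly many alternations. By (QE), each constant can be taken as $2^{-2^s}$ with $s$ polynomially bounded. The choice depends only on the lengths of the formulas, and not on which case holds. We take $\delta\le1/3$ and put
$$\tau=\kappa^4,\qquad\eta=\kappa^2\delta,\qquad\text{so that}\quad\eta^2=\tau\delta^2.$$

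**Step 3: the dataset.** Take a program that computes $H$ and
$$\omega=\frac1{2\tau\phi},\qquad\sigma=\frac{\mu N}{1+\mu N},\qquad w=\frac{2+2\eta\sigma}{2+\eta}.$$
Here $w$ is obtained from $2\eta\sigma$ and $\eta$ by four instructions. If $\kappa=2^{-2^s}$, the depth $h$ is at most $s$ plus a polynomial in the input length. We may therefore enlarge $s$, keeping it polynomial, until $\kappa$ is below any required absolute constant and
$$K^{h+1}\kappa\le1/10,\qquad8\kappa\le\delta^2.\tag{3}$$

The dataset has three parts.

- The table of the program, with the equation $H=1$, is realized with $M$ observations per cell. The absolute constant $M$ is fixed in Step 4.
- One observation with $y=0$ is placed in the cell $\{\omega\}$.
- A new covariate $j_*$ appears in the two test cells $\{j_*\}$ and $\{j_*,w,3\}$. Each has four observations and one success.

Up to an additive constant,
$$-L=D:=MD_1+D_2+D_3.$$
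Here $D_1$ is the sum of the KL divergences over the table, $D_2=-\log(1-\pi_\theta(\{\omega\}))$, and $D_3$ is four times the sum of the KL divergences of the test cells. All three are nonnegative. Pinsker's inequality shows that the residual of the table satisfies $\varepsilon\le K\sqrt{D_1}$ whenever $D_1$ is small.

The test cells have the form in Lemma A.5, with
$$q=q'=4,\qquad(u,v)=g_0g_{j_*},\qquad(a,b)=g_wg_3.$$
The pair $(u,v)$ can be changed freely without affecting $D_1$ or $D_2$.

**Step 4: near-optimal parameters.** At $\theta[z]$, the cell $\{\omega\}$ has probability $\tau\phi/(1+2\tau\phi)$. If $z$ minimizes $\phi$ on $Z$, this gives $D_1=0$ and $D_2\le\tau\phi^*$. As $(u,v)\to(3,0)$, the term $D_3$ has a limit at most $(w-1)^2\le\eta^2$. Hence
$$\inf D\le\tau\phi^*+\eta^2.$$

Consider any $\theta$ with
$$D(\theta)\le\tau\phi^*+2\eta^2.\tag{4}$$
Then $D\le5\tau$, so $\varepsilon\le\sqrt5K\kappa^2$. By Proposition A.4, (2) and (3), after a possible exchange, the table coefficients are within $\kappa/4$ of some $\theta[z]$ with $|H(z)-1|\le\kappa$.

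The logarithm of a cell probability is 1-Lipschitz in each coefficient. Therefore
$$D_2\ge e^{-\kappa}\frac{\tau\phi(z)}{1+2\tau\phi(z)}.$$
Since $D_2\le5\tau$, we get $\phi(z)\le6$. It follows from (3) that $D_2\ge\tau\{\phi(z)-\delta^2\}$. Substitution into (4) gives
$$MD_1+D_3+\tau\{\phi(z)-\phi^*\}\le3\eta^2.\tag{5}$$

Inequality (5) has two consequences. First, $\phi(z)\le\phi^*+3\delta^2\le\phi^*+\delta$. By (c), $\sigma(z)\le1/3$ in the positive case and $\sigma(z)\ge2/3$ in the negative case. Second, (d) gives $MD_1\le4\eta^2$, which improves the residual bound to
$$\varepsilon\le2K\eta/\sqrt M.$$

The $u$-coordinates representing $2\eta\sigma$ and $\eta$ have relative error $O(\kappa)$. By part 3 of Proposition A.4, the last four instructions and the frame contribute only a further relative error $O(\varepsilon)$. Thus
$$a=1+\eta\big\{\sigma(z)-\tfrac12+O(\kappa+M^{-1/2})\big\},\qquad b=2+O(\kappa).$$
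These implied constants do not depend on the program. Fix $M$ as a sufficiently large common multiple of $4,\dots,25$. Every $\theta$ satisfying (4) then has $|a-1|,|b-2|\le0.01$, and
$$a\le1-\eta/12\ \text{ in the positive case},\qquad a\ge1+\eta/12\ \text{ in the negative case}.\tag{6}$$

**Step 5: conclusion.** In the negative case, an MLE would satisfy (4) and would maximize the likelihood of the test cells over $(u,v)$. Since $a>1$, Lemma A.5 excludes this.

In the positive case, take any sequence along which $D$ tends to its infimum. It eventually satisfies (4). After exchanges, its table coefficients stay bounded, because $\mu N(z)\le1/2$. By (6) and Lemma A.5, changing $(u,v)$ alone can reduce $D_3$ to zero. Hence $D_3\to0$ along the sequence.

Pass to a subsequence on which the table coefficients and $(u,v)$ converge. The limit satisfies
$$Q(u,v)=Q(au,bv)=4,\qquad u,v\ge0.$$
If $u=0$ then $b=1$, and if $v=0$ then $a=1$. Both are excluded by Step 4. The limit is therefore a finite parameter, and it is an MLE. Since every maximizing sequence for $L$ has a convergent subsequence, property 3 follows as well.

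Property 1 holds by construction. For property 2, suppose that a vector is orthogonal to the covariate vectors of all cells of the table. Its frame coordinates vanish. Adding its table coordinates to the $\gamma$-part of an exact fit $\theta[z]$ preserves both the fit and $z$, so these coordinates vanish by Proposition A.4. The cell $\{j_*\}$ supplies the remaining direction. ∎

*Proof of Corollary 3.2.* Solvability of a system of quadratic equations $P_1=\dots=P_r=0$ is $\exists\mathbb R$-complete. With objective $f=0$, it is an instance of Attainment. Conversely, the program
$$\text{minimize }y\quad\text{subject to}\quad y>0,\qquad(y-1)P_k=0\quad(k=1,\dots,r)$$
has a minimizer exactly when the system has no solution. New variables put it in the form of Definition 3.1. Theorem 3.1 now gives both hardness statements. If a problem that is both NP-hard and coNP-hard lies in NP or in coNP, then NP = coNP. ∎

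### A.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Apply Proposition A.4 to a program for the ratios $H_k=P_k^+/P_k^-$, and impose $H_k=1$. Draw a cell uniformly from the list, and give it success probability $1/q_A$. This distribution is correctly specified, since $\theta[z]$ fits exactly for $z\in Z$.

Let $z$ be the $u$-coordinates of the input covariates, and let $\xi$ be the other $2d-m$ coordinates of $\theta-\theta[z]$. These are global analytic coordinates. Proposition A.4 and (2), with $\varepsilon=0$, show that the exact fits are $Z\times\{0\}$ and its exchange. The two copies lie in the disjoint open sets $\{\beta_1<\gamma_1\}$ and $\{\beta_1>\gamma_1\}$. The exact fits are also the MLEs of a realization of the table. This proves part 1.

Near a point of $Z\times\{0\}$, we have $\mathcal K\asymp\varepsilon^2$ and $|\log H_k|\asymp|P_k|$. Proposition A.4 and (2) give $\|\xi\|+\sum_k|P_k|\lesssim\varepsilon$. Conversely, $\theta[z]$ has residual $\lesssim\sum_k|P_k(z)|$, and the residual is locally Lipschitz. Hence $\varepsilon\lesssim\|\xi\|+\sum_k|P_k|$, which proves part 2. ∎

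*Proof of Corollary 4.2.* Write $\alpha=b/(2a)$ with integers $1\le b\le a$. Apply Theorem 4.1 to
$$P_1=(z_1-1)^a,\qquad P_2=z_2-1-(z_1-1)^b,$$
and let $j$ represent $z_2$. The set $Z$ is a single point, at which $\psi_j=0$.

At $\theta[(1+t,1+t^b)]$ we have $\mathcal K\asymp t^{2a}$ and $|\psi_j|\asymp t^b$. Take $t$ to be a small multiple of $n^{-1/(2a)}$, so that $n\mathcal K\le1/8$. By Pinsker's inequality, the two sample distributions are within $1/4$ in total variation. Under $\theta^*$, an interval with coverage $0.95$ therefore contains both values of $\psi_j$ with probability at least $0.65$. This proves the lower bound.

For the upper bound, form simultaneous Hoeffding intervals for the cell probabilities. Take the smallest interval containing $\psi_j(\theta)$ for every compatible $\theta$. Under $\theta^*$, these parameters have residual $O_P(n^{-1/2})$ uniformly. Since $H_1\to\infty$ as $z_1\to\infty$, inequality (2) keeps $z_1$ bounded. Both $P_k^-$ depend only on $z_1$, so $|P_k|\lesssim\varepsilon$. Hence $|z_1-1|\lesssim\varepsilon^{1/a}$ and $|\psi_j|\lesssim\varepsilon^{b/a}$.

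For $\alpha=2^{-k}$, use the equations $z_{i+1}-1=(z_i-1)^2$ for $i<k$, together with $z_k=1$. They need $O(k)$ covariates. Let $j$ represent $z_1$. The curve $z_i=1+t^{2^{i-1}}$ gives the lower bound. Backward induction from $z_k$, using (2), shows that each $z_i$ is bounded and $|z_i-1|\lesssim\varepsilon^{2^{i-k}}$. This gives the upper bound. ∎

### A.5 Proof of Theorem 5.1

We use the following form of the theorem of Valiant and Vazirani (1986). If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP.

*Proof.* Take such a formula. Encode true by $2$, false by $1/2$, and negation by the reciprocal. For each clause, let $c$ be the product of its three literal values. Impose
$$\frac{2z_i^2+2}{5z_i}=1\quad\text{for each variable},\qquad\frac{2c^3+42c}{21c^2+16}=1\quad\text{for each clause}.$$
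The roots are $1/2,2$ and $1/2,2,8$, respectively. The unique solution $z^*$ therefore encodes the satisfying assignment. Put $\theta^*=\theta[z^*]$.

The program has bounded depth, so $\|\theta^*\|_\infty$ is bounded. The first ratio has simple roots and diverges at both ends of $(0,\infty)$. By (2), a sufficiently small residual places every $\log z_i$ within $O(\varepsilon)$ of $\pm\log2$. The rounded assignment satisfies every clause, because $c=1/8$ is not a root of the second equation. Thus, up to exchange and with absolute constants,
$$\|\theta-\theta^*\|_\infty=O(\varepsilon(\theta))\tag{7}$$
for all sufficiently small residuals. In particular, the design is regular. Its cells and probabilities are computable from the formula, so data can be simulated without knowing $z^*$.

*Part 2.* Sample cells uniformly, and designate the input covariates. There are $O(d)$ cells. With $O(d\log d)$ observations, all empirical proportions lie within any prescribed constant distance of the true probabilities, with probability tending to one. By (7), every parameter that matches these proportions to the same accuracy gives the correct signs.

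An efficient algorithm for a given sign could be run repeatedly on simulated data. Majority votes would recover $z^*$, and hence NP = RP.

For the continuous version, add independent uniform noise on $[-2^{-d},2^{-d}]$ to the non-intercept covariates. Each success probability changes by $O(d2^{-d})$. Polynomially many observations are therefore within $o(1)$ in total variation of observations whose responses were generated before the noise was added. The latter can be simulated to any number of digits that an algorithm reads, and rounding recovers the binary covariates. Both conclusions carry over.

*Part 1.* Fix a variable $z_i$ and a large absolute integer $n_2$, and put $\eta=1/n_2$. Extend the program by $w=c_0+c_1z_i$, with positive rational constants chosen so that
$$w=0.995\ \text{ at }z_i=1/2,\qquad w=1-\eta\ \text{ at }z_i=2.$$
Add the test cells $\{j_*\}$ and $\{j_*,w,3\}$, each with success probability $1/4$. Since $w<1$ in both cases, (7) and Lemma A.5 show that the design is correctly specified and regular. Again write $\theta^*$ for its true parameter.

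Draw $n_2$ responses in each test cell and $C_1d$ responses in each cell of the table. Let $D$ be the saturated log-likelihood minus $L$. The inequality $\mathrm{KL}(\hat p\|p)\le(\hat p-p)^2/\{p(1-p)\}$ bounds $\mathbb E D(\theta^*)$ by the number of cells. Hence $D(\theta^*)=O(d)$ with probability at least $0.99$.

Take the absolute constant $C_1$ large. On this event, Pinsker's inequality and (7) confine the table coefficients of every $\theta$ with $D(\theta)\le D(\theta^*)$, up to exchange, to a compact set on which
$$|a-w(z^*)|\le\eta,\qquad|b-2|\le\eta.$$
Let $1/q$ and $1/q'$ be the empirical proportions in the test cells. For $n_2$ large, $|q-4|,|q'-4|\le0.005$ with probability at least $0.99$. Work on both events.

If $z_i^*=1/2$, then $a\le0.996$, so $q'>1+a(q-1)$ throughout the compact set. The test cells can always be fitted exactly there, and the MLE exists.

If $z_i^*=2$, then $a\ge1-2\eta$, so $1+a(q-1)\ge q-7\eta$. For $n_2$ large, the second test cell has more successes than the first with probability at least $0.45$. When it does, $q'\le q-15\eta$, and Lemma A.5 shows that no MLE exists.

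The probability of non-existence is thus at most $0.02$ in the first case and at least $0.43$ in the second. An algorithm with error at most $0.1$ would report non-existence with probabilities at most $0.12$ and at least $0.33$, respectively. Repetition would determine each $z_i^*$, and hence NP = RP. ∎
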